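# Matching Bounds for the Quadratic Depth Term in the VC-Dimension of Piecewise Polynomial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of depth $s$ with $w$ weights and $h$ units, whose activation functions have at most $q\ge2$ segments of degree at most $d\ge2$. Sakurai bounded their VC-dimension by $O(ws(s\log d+\log(qh/s)))$ and $\Omega(ws\log(dqh/s))$. Put $\gamma=(\log\log h)^{1/7}$ and $\lambda=1+\log_d(1+s/\log h)$. When $s\log d\le\gamma\log h$ and $s\le d\log h$, we show that the VC-dimension is $\Theta(ws(s\log d+\log(qh)))$. For networks in which an adjustable polynomial encoder passes one real number to a fixed decoder, we improve the upper bound to $O(ws(\lambda^{-1}s\log d+\log(qh)))$ at all depths. The improved bound is attained for every $d\ge2$ when $s\log d\le\gamma\log h$. For recurrent networks with $r$ repetitions, the VC-dimension is $\Theta(wrs(rs\log d+\log(qh)))$ in the corresponding range, which corrects an earlier bound.

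## 1. Introduction

The VC-dimension of a set of networks governs the number of examples needed to train them. For a fixed piecewise polynomial activation function, Goldberg and Jerrum [4] bounded it by $O(w^2)$. Koiran and Sontag [10] showed that this order is reached when the depth is unrestricted. The dependence on the depth was then studied by Bartlett, Maiorov and Meir [2] and by Sakurai [11]. For $d,q\ge2$, Sakurai's bounds are

$$\Omega(ws\log(dqh/s))\qquad\text{and}\qquad O\big(ws(s\log d+\log(qh/s))\big),\tag{1.1}$$

together with $O(w(h\log q+s\log d))$, which is better for narrow networks.

Bartlett, Harvey, Liaw and Mehrabian [1] nearly settled the case $d=1$, and recorded the same gap for $d\ge2$. The gap comes from the term $ws^2\log d$. We know of no published result that determines the order of the VC-dimension for wide networks in which this term dominates.

Throughout the paper,

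$$\gamma=(\log\log h)^{1/7},\qquad \lambda=1+\log_d\Big(1+\frac{s}{\log h}\Big).$$

Our results are as follows. In the lower bounds, $s$ and $h$ exceed absolute constants and $w\ge h$.

1. **Sakurai's upper bound is attained.** If $s\log d\le\gamma\log h$ and $s\le d\log h$, the VC-dimension is
$$\Theta\big(ws(s\log d+\log(qh))\big),$$
uniformly in all five parameters (Theorem 6.2). In this range $s\log d$ can exceed $\log(dqh)$ by an unbounded factor. For instance, when $q\le d=h$ and $s\le\gamma$, the order is $ws^2\log d$, whereas the lower bound in (1.1) is $ws\log d$.

2. **A smaller upper bound, with a matching lower bound.** The lower bounds in [1], [2] and [11] use an encoder that passes a single real code to a fixed decoder. For all such networks, at all depths, we prove
$$O\Big(ws\Big(\frac{s\log d}{\lambda}+\log(qh)\Big)\Big)$$
(Theorem 4.2). For fixed $d,q$ and $h=s^{O(1)}$ this is $O(ws^2/\log s)$. It is the exact order for this class, for every $d\ge2$, whenever $s\log d\le\gamma\log h$ (Theorem 6.2).

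3. **Recurrent networks.** The first result holds with $rs$ in place of $s$ (Theorem 7.1). Consequently the first upper bound in Theorems 7.2 and 8.2 of [11], which is almost linear in $r$, is incorrect.

The range in which our bounds match is narrow, since $\gamma$ grows slowly. At larger depths, up to $\sqrt h$, Theorem 6.1 still gives $\Omega(ws\gamma\log h/(1+\log_d\gamma))$, but we do not close the gap there. We also do not prove the second result for arbitrary architectures.

The usual decoder reads $O(\log(dqh))$ bits of the code per layer. Ours first spends part of its depth on computing high powers of the code. It then reads about $g\log h$ bits at a time, from sums of products of $g$ linear forms in these powers. Deleting the bits just read only rescales the powers, so they never have to be recomputed. A product of $g$ factors takes about $1+\log_d g$ layers, which is the source of $\lambda$. The upper bound shows that this loss is unavoidable with a single code.

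Several ingredients come from elsewhere. The idea of representing a polynomial with quadratic exponents by sparse products, through a contraction reduction, is due to the recent disproof [13] of the $\tau$-conjecture for Newton polygons [9]. We need explicit control of the number of factors, so Section 5 proves such a representation from the beginning, and we claim no priority for that section. Its majority argument is of the kind used by Croot, Lev and Pach [3], and a related saving in rank underlies Hrubeš's sum-of-squares formulas [6]. Our use of Wronskians follows Koiran, Portier and Tavenas [8].

## 2. Terminology

A *unit* applies an activation function to an affine function of the external inputs and the outputs of earlier units. Biases count as weights. For each activation function, the real line is divided into at most $q$ intervals, on each of which the function is a polynomial of degree at most $d$. As in [11], activation functions are fixed in advance and may differ between units. We put no restriction on the input dimension.

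A *threshold unit* has the activation $\mathcal H$, where $\mathcal H(z)=1$ for $z\ge0$ and $\mathcal H(z)=0$ otherwise. A *power unit* has the activation $z^p$ for some $p\le d$. A *signal* is an affine combination of unit outputs. A signal can be fed to a unit without an extra layer.

The *depth* is the largest number of units on a path. An input is classified as 1 when the output is positive, and as 0 otherwise. A set of inputs is *shattered* if all its labelings arise as the adjustable weights vary. The *VC-dimension* is the largest size of a shattered set.

Let $\mathrm{VC}(w,s,h,d,q)$ be the largest VC-dimension of an architecture of depth at most $s$ with at most $h$ units and at most $w$ weights in total.

A *single-code network* has two parts.

- The *encoder* consists of units with polynomial activations. It reads only external inputs and its own units, and it contains all the adjustable weights.
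- The *decoder* has fixed weights and contains the output unit. It reads external inputs, its own units, and the output of one encoder unit, called the *code*.

Let $\mathrm{VC}_1(w,s,h,d,q)$ be the corresponding maximum over single-code networks, where now $w$ counts only the adjustable weights.

We assume $d,q\ge2$ and $h\ge4$. The symbol $\log$ means $\log_2$, without rounding, and all implied constants are absolute. The $i$-th binary digit of $n$ is $\mathrm{bit}_i(n)$, starting from $i=0$.

## 3. Tools for determining the VC-dimension

We use three classical results.

**Theorem 3.1** ([12], in the form given in [4]). *Any $m\ge w$ real polynomials in $w$ variables, of degree at most $\Delta\ge1$, realize at most $(22\Delta m/w)^w$ sign vectors in $\{-1,0,1\}^m$.*

**Theorem 3.2** (see [7], Chapter XI). *Let $u_1,\dots,u_n$ be linearly independent real polynomials in one variable. The Wronskians $W(u_1,\dots,u_j)$, $1\le j\le n$, are nonzero polynomials. On an interval where none of them vanishes, every nonzero linear combination of the $u_j$ has fewer than $n$ zeros.*

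**Theorem 3.3** ([5]). *Let $f$ map a finite set to $[0,A]$. The mean of $f$ on a uniformly random $b$-element subset exceeds its overall mean by $\eta A$ or more with probability at most $\exp(-2\eta^2b)$.*

We also use the elementary fact that

$$2^x\le Ax,\quad A\ge2\quad\Longrightarrow\quad x=O(\log A).\tag{3.1}$$

## 4. Upper bounds for feedforward networks

### 4.1. Arbitrary networks

We recall the known bound with its proof, which is needed again in Section 7. It is equivalent to the upper bound in (1.1), since $\log s\le s\log d$.

**Theorem 4.1** ([11], [2], [1]). $\mathrm{VC}(w,s,h,d,q)=O(ws(s\log d+\log(qh)))$.

*Proof.* Suppose that $N\ge w$ inputs are shattered. Fix the segments used by all units of depth less than $\ell$ on all $N$ inputs. The arguments of the units of depth $\ell$ are then polynomials of degree at most $2d^s$ in the weights. Their segments are determined by the signs of at most $Nqh$ such polynomials.

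Apply Theorem 3.1 at each depth, and once more for the output signs. This gives

$$2^N\le(44d^sNqh/w)^{w(s+1)}.$$

Now use (3.1) with $x=N/(w(s+1))$. □

### 4.2. Single-code networks

**Theorem 4.2.** *For all values of the parameters,*

$$\mathrm{VC}_1(w,s,h,d,q)=O\Big(ws\Big(\frac{s\log d}{\lambda}+\log(qh)\Big)\Big).$$

The preceding proof pays for the degree $d^s$ at every layer. The next lemma pays for it only once in every $t$ layers.

**Lemma 4.3.** *Fix the external input and an integer $1\le t\le s$. The real line can be divided into $K$ intervals, some of them single points, such that the classification is constant as the code ranges over each interval, and*

$$\log K=O\Big(\frac{s^2\log d}{t}+s\log q+s\,d^{t-1}\log h\Big).$$

*Proof.* Regard the code $z$ as a unit of depth 0 in the decoder. Let $I$ be an interval on which all units of depth at most $\ell\le s$ are polynomials in $z$ of degree at most $d^\ell$. Call these polynomials $f_1,\dots,f_m$, where $m\le h$.

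Let $U$ be the span of all products of at most $d^{t-1}$ of the $f_j$, allowing repetitions and the empty product. Then

$$\dim U\le n:=(h+1)^{d^{t-1}},$$

and the members of $U$ have degree at most $d^{2s}$. The successive Wronskians of a basis of $U$ have at most $n^2d^{2s}$ zeros altogether. Cut $I$ at these zeros, making each zero an interval by itself. We get at most $3n^2d^{2s}$ intervals. By Theorem 3.2, a nonzero member of $U$ has fewer than $n$ zeros on each of them that is not a point. Points need no further subdivision.

Now treat the depths $\ell+i$ for $i=1,\dots,t$ in turn. By induction, on each current interval, the units of smaller depth are polynomials of degree at most $d^{i-1}$ in the $f_j$. So the argument of a unit of depth $\ell+i$, minus a breakpoint of its activation, coincides there with a member of $U$.

Cutting at the zeros of those members that are nonzero divides the interval into at most $2qhn$ intervals. On each of these, every unit of depth $\ell+i$ uses a fixed segment. It is therefore a polynomial of degree at most $d^i$ in the $f_j$, which continues the induction.

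Thus $t$ layers multiply the number of intervals by at most $3n^2d^{2s}(2qhn)^t$. There are $\lceil s/t\rceil\le2s/t$ such blocks of layers. Fixing the sign of the output costs a last factor of $2d^s+1$. Taking logarithms proves the lemma. □

*Proof of Theorem 4.2.* Put $A=1+s/\log h$ and $t=1+\lfloor\frac12\log_dA\rfloor$. Then $\lambda/3\le t\le s$ and $d^{t-1}\le\sqrt A$. Also $\lambda\le1+\log A\le2\sqrt A$, so

$$d^{t-1}\log h\le\frac{2A\log h}{\lambda}\le2\log h+\frac{2s}{\lambda}.$$

Lemma 4.3 therefore holds for all inputs with a common $K$ satisfying

$$\log K=O(\lambda^{-1}s^2\log d+s\log(qh)).$$

For a fixed input, the code is a polynomial of degree at most $2d^s$ in the adjustable weights. The classification is determined by comparing it with at most $K$ constants. If $N\ge w$ inputs are shattered, Theorem 3.1 gives $2^N\le(44d^sNK/w)^w$. By (3.1), $N=O(w(\log K+s\log d))$. Since $\lambda\le3s$, this is the claimed bound. □

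## 5. Sums of products of sparse polynomials

For $\tau>0$ and $0\le i<k$, define

$$F_{\tau,i}(y)=\sum_{n=0}^{2^k-1}(-1)^{\mathrm{bit}_i(n)}\,\tau^{n^2}y^n .$$

The decoder will read bits from the signs of these polynomials.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $g\ge2$ and $k\ge2^{Cg^{6.6}}$ be integers. There is a set $E\subseteq\{0,\dots,2^k-1\}$ with $|E|\le2^{4k/g}$ such that every $F_{\tau,i}$ is a sum of at most $2^{9k/g}$ products of $g$ real polynomials, all of whose exponents lie in $E$.*

The proof uses two lemmas. A *diagram of type $(V,\mu)$* has $V$ vertices, any two of which are joined by $\mu$ wires. Each wire carries a bit. Each vertex has a *table*, which assigns a polynomial in $y$ to every state of its incident wires. The *value* of the diagram is the sum, over the states of all wires, of the product of the $V$ table entries. Its *load* is $V^2\mu$.

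**Lemma 5.2.** *Let $V'\ge2$, $b=\lceil10^9\ln V'\rceil$, $V=(bV')^2$ and $\mu\ge1000$. The value of a diagram of type $(V,\mu)$ is the sum of the values of at most $(\mu+1)^{V^2}$ diagrams of type $(V',\mu')$, where*

$$\mu'\ge\mu,\qquad V'^2\mu'\le0.9\,V^2\mu .$$

*In each new diagram, the vertices form a partition of the old vertices into classes of equal size. Each new table entry is a real linear combination of products of old entries, one from each vertex of the class. The partitions do not depend on the tables.*

*Proof.* Put $L=bV'$ and arrange the vertices in an $L\times L$ grid. A wire whose ends share neither a row nor a column lies on a diagonal of exactly one rectangle.

*Step 1: rewriting the diagonals.* Suppose the tables at the ends of a wire depend on its bit as $P(a)$ and $Q(a)$. Put $Q'(0)=Q(1)$ and $Q'(1)=-Q(0)$. Then

$$\sum_{a}P(a)Q(a)=\sum_{a,a'}P(a)\,(a-a')\,Q'(a').$$

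We may therefore give each diagonal wire a separate bit at each end, and multiply by the difference of the two bits.

Consider the rectangle with corners $(i,j),(i,j'),(i',j'),(i',j)$. Pair the $\mu$ wires on one diagonal with the $\mu$ wires on the other. For one pair, let $a_1,a_2,a_3,a_4$ be the bits at the four corners, in this order. The Plücker identity says

$$(a_1-a_3)(a_2-a_4)=(a_1-a_2)(a_3-a_4)+(a_1-a_4)(a_2-a_3).\tag{5.1}$$

The first term on the right factors between the two rows. The second factors between the two columns.

Multiply (5.1) over the $\mu$ pairs and write the result as $\sum_{p=0}^{\mu}G_p$. Here $G_p$ collects the products in which the first term is chosen exactly $p$ times.

*Step 2: ranks.* View $G_p$ as a matrix, indexed by the $2\mu$ bits in grid row $i$ and the $2\mu$ bits in grid row $i'$. Extend $a_1-a_2$ to a basis of the four-dimensional space of functions of $(a_1,a_2)$.

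As a function of the bits in row $i$, $G_p$ is a combination of those products of basis functions in which at least $p$ factors are $a_1-a_2$. Its rank is thus at most

$$\sum_{p'\ge p}\binom{\mu}{p'}3^{\mu-p'}\le6^\mu3^{-p}.\tag{5.2}$$

In the same way, its rank between the two grid columns is at most $6^\mu3^{-(\mu-p)}$.

*Step 3: merging.* Expand the value of the diagram by choosing one $p$ for each rectangle. This gives at most $(\mu+1)^{V^2}$ terms. Fix one of them. By exchanging the roles of rows and columns for this term if necessary, we may assume that the mean of $p$ over the rectangles is at least $\mu/2$.

Merge each row into one vertex, summing over the wires inside it. Write each $G_p$ as a sum of rank-one matrices according to (5.2). Absorb the two factors into the tables of the two rows, summing over the end bits there. The summation index of this decomposition can be carried by at most $\mu\log6-p\log3+1$ new wires, with unused states given the entry zero. Keep the $L\mu$ wires that join two rows within columns. The resulting diagram has the chosen term as its value.

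Let $M_{ii'}$ be the number of wires now joining rows $i$ and $i'$, with $M_{ii}=0$. Since $L,\mu\ge1000$, we have $M_{ii'}\le2L^2\mu$. The mean of all entries of $M$ satisfies

$$\overline M\le L\mu+\frac{L^2}{2}\big(\mu\log\sqrt{12}+1\big)\le0.898\,L^2\mu,$$

because $\frac12\log\sqrt{12}<0.8963$.

*Step 4: equalizing.* Divide the rows at random into $V'$ groups of size $b$. Let $\overline M_i$ be the mean of $M_{ii'}$ over $i'$. Apply Theorem 3.3 to each group, for each of the $L$ functions $i'\mapsto M_{ii'}$ and for the function $i\mapsto\overline M_i$. The probability that some group mean exceeds the corresponding overall mean by $0.001L^2\mu$ is at most

$$L^2\exp\big(-b/(2\cdot10^6)\big)<1 .$$

Fix a division for which this does not happen. Any two groups $A,B$ then satisfy

$$\sum_{i\in A}\sum_{i'\in B}M_{ii'}\le b\sum_{i\in A}\big(\overline M_i+0.001L^2\mu\big)\le b^2\big(\overline M+0.002L^2\mu\big)\le0.9\,b^2L^2\mu .$$

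Merge each group into one vertex. Add wires, forced by the tables to carry 0, until every two vertices are joined by $\mu'=\lfloor0.9b^2L^2\mu\rfloor$ wires. Then $\mu'\ge\mu$ and $V'^2\mu'\le0.9L^4\mu=0.9V^2\mu$. The new tables have the stated form, and none of the choices depended on the old tables. □

**Lemma 5.3.** *Let $V\ge2$, $k\ge V^8$ and $\kappa=\lceil k/V^2\rceil$. Every $F_{\tau,i}$ is the value of a diagram of type $(V,8\kappa)$. Its vertices own disjoint sets of $V\kappa$ binary positions, independent of $\tau$ and $i$. Each exponent in the table of a vertex is less than $2^k$ and has ones only at positions owned by that vertex.*

*Proof.* We square $n$ by evaluation and interpolation, as in Toom–Cook multiplication. Write

$$n=\sum_{u,v=0}^{V-1}n_{uv}2^{\kappa(u+Vv)},\qquad0\le n_{uv}<2^\kappa .$$

Vertex $u$ owns the positions of the digits $n_{u0},\dots,n_{u,V-1}$. Put

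$$P_u(\xi)=\sum_vn_{uv}\xi^v,\qquad P(\xi)=\sum_u2^{\kappa u}P_u(\xi).$$

Then $n=P(2^{\kappa V})$ and $\deg P^2<2V$. Interpolation gives rational numbers $c_\xi$, independent of $n$, with

$$n^2=\sum_{\xi=0}^{2V-1}c_\xi P(\xi)^2.\tag{5.3}$$

Vertex $u$ sends the integers $P_u(2v)$ and $P_u(2v+1)$ to each vertex $v\ne u$. Each integer is less than $2^\kappa(2V)^V\le2^{2\kappa}$. So $8\kappa$ wires suffice for the messages in both directions.

The table entry of $u$ is a sum over those values of its own digits that agree with its outgoing messages and have no ones at positions $k$ or higher. The summand is

$$y^{\sum_vn_{uv}2^{\kappa(u+Vv)}}\;\tau^{\,c_{2u}P(2u)^2+c_{2u+1}P(2u+1)^2}.$$

The two values of $P$ are computed from these digits and the incoming messages. The vertex that owns position $i$ also multiplies its summand by $(-1)^{\mathrm{bit}_i(n)}$.

Each $n<2^k$ is consistent with exactly one state of the wires. By (5.3), it contributes exactly its term of $F_{\tau,i}$. □

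*Proof of Theorem 5.1.* Define

$$V_0=g,\qquad V_{j+1}=\big(\lceil10^9\ln V_j\rceil V_j\big)^2,\qquad J=\Big\lceil\frac{\log g}{\log(10/9)}\Big\rceil,\qquad V=V_J .$$

The numbers $x_j=\log V_j$ satisfy $x_j\ge2^j$ and $x_{j+1}\le2x_j(1+O(x_j^{-1/2}))$. Hence

$$\log V=O(2^J\log g)=O(g^{6.6}),$$

since $1/\log(10/9)<6.58$. Choose $C$ so that the hypothesis implies $k\ge V^8$.

The diagram of Lemma 5.3 has load $8V^2\kappa\le16k$. Apply Lemma 5.2 $J$ times. We obtain at most

$$(16k+1)^{JV^2}\le2^{k/g}$$

diagrams, where we used $gJV^2\le V^4\le\sqrt k$ and $\log(16k+1)\le\sqrt k$.

Each of them has $g$ vertices and load at most $16k\cdot0.9^J\le16k/g$. It therefore has at most $8k/g$ wires, and its value is a sum of at most $2^{8k/g}$ products of $g$ table entries.

Each final vertex owns $V^2\kappa/g\le2k/g$ binary positions. These determine a set of at most $2^{2k/g}$ possible exponents below $2^k$. Let $E$ be the union of these sets over all vertices of all final diagrams. It does not depend on $\tau$ or $i$, and $|E|\le g2^{3k/g}\le2^{4k/g}$. □

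## 6. Lower bounds for feedforward networks

**Theorem 6.1.** *There are absolute constants $s_0,h_0$ such that the following holds for $h\ge h_0$ and $s_0\le s\le\sqrt h$. Put*

$$R=\min\Big\{\frac{s\log d}{\log h},\ \gamma\Big\}.$$

*Then $\mathrm{VC}_1(w,s,h,d,q)=\Omega(ws\log(qh))$. If $R\ge1$, it is also*

$$\Omega\Big(\frac{ws\,R\log h}{1+\log_dR}\Big).$$

*For $w\ge h$, the same bounds hold for $\mathrm{VC}(w,s,h,d,q)$.*

Together with Section 4, this gives our main theorem.

**Theorem 6.2.** *Let $h\ge h_0$, $s\ge s_0$ and $s\log d\le\gamma\log h$.*

*(i) If $w\ge h$ and $s\le d\log h$, then*

$$\mathrm{VC}(w,s,h,d,q)=\Theta\big(ws(s\log d+\log(qh))\big).$$

*The condition $s\le d\log h$ holds automatically when $d\ge\gamma$.*

*(ii) For all $w\ge1$ and $d\ge2$,*

$$\mathrm{VC}_1(w,s,h,d,q)=\Theta\Big(ws\Big(\frac{s\log d}{\lambda}+\log(qh)\Big)\Big).$$

We prove both theorems through four lemmas. A decoder *stores $m$ bits* if there are external inputs $\mathbf c_1,\dots,\mathbf c_m$ on which every labeling is produced by some real code.

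**Lemma 6.3.** *Suppose that a decoder stores $m$ bits, has depth at most $s-1$, and has at most $h/3$ units and $h/3$ weights, where $h\ge h_0$. Then $\mathrm{VC}_1\ge wm$. If $w\ge h$, then also $\mathrm{VC}\ge\lfloor w/2\rfloor m$.*

*Proof.* Let the encoder be one linear unit $\langle\mathbf w,\mathbf a\rangle$, where $\mathbf a$ is an additional external input. When $\mathbf a$ is the $j$-th coordinate vector $\mathbf e_j$, the code is the $j$-th weight. So the inputs $(\mathbf e_j,\mathbf c_i)$ are shattered.

For the second claim, use $\lfloor w/2\rfloor$ encoder weights. The whole network then has at most $w$ weights, and making all of them adjustable cannot lower its VC-dimension. □

The next lemma is ordinary digit extraction, as in [11] and [1].

**Lemma 6.4.** *Under the hypotheses of Theorem 6.1, a decoder within the limits of Lemma 6.3 can store $\Omega(s\log(qh))$ bits.*

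*Proof.* Let $Q=2^k$ and $T=\lfloor s/4\rfloor$. Encode $n_1,\dots,n_T\in\{0,\dots,Q-1\}$ by $z_1=\sum_ln_lQ^{1-l}$. The recursion

$$n_l=\lfloor z_l\rfloor,\qquad z_{l+1}=Q(z_l-n_l)$$

recovers the digits, using two layers for each.

For integers $0\le n<Q$ and $0\le c\le k$, let $\psi(n+Qc)$ be $\mathrm{bit}_{c-1}(n)$ if $c\ge1$, and 0 if $c=0$. With external inputs $c_l$, the output $\sum_l\psi(n_l+Qc_l)$ can select any one of the $Tk$ bits.

On the relevant ranges, the floor function and $\psi$ are step functions with at most $Q^2$ segments. If $q\ge h$, take $k=\lfloor\frac12\log q\rfloor$ and use a single unit for each, so that there are $O(s)$ weights. Otherwise take $k=\lfloor\frac18\log h\rfloor$ and use affine combinations of threshold units, so that there are $O(sQ^3)=o(h)$ weights. □

For the main decoder we place the digits in the exponent of the code. Given $n_1,\dots,n_T\in\{0,\dots,2^k-1\}$, put

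$$\Lambda_l=4\cdot2^{(k+2)(T-l)},\qquad u_l=\sum_{j\ge l}n_j\Lambda_j,\qquad y_l=4^{u_l},\qquad\tau_l=2^{-\Lambda_l}.$$

The code is $y_1$.

**Lemma 6.5.** *$F_{\tau_l,i}(y_l)$ is negative if $\mathrm{bit}_i(n_l)=1$, and positive otherwise.*

*Proof.* We have $u_l=\Lambda_l(n_l+\epsilon_l)$ with $0\le\epsilon_l\le1/4$. Indeed, $\epsilon_T=0$, and by downward induction $u_{l+1}<2^k\Lambda_{l+1}=\Lambda_l/4$.

In $F_{\tau_l,i}(y_l)$, compare the term of index $n_l+j$ with the term of index $n_l$. The ratio of their absolute values is

$$2^{-\Lambda_l(j^2-2j\epsilon_l)}\le2^{-\Lambda_l|j|/2}\le4^{-|j|}.$$

The sum of these ratios over $j\ne0$ is at most $2/3$. So the term of index $n_l$ determines the sign. □

**Lemma 6.6.** *Let $g,k$ be as in Theorem 5.1, let $T\ge1$, and put $\delta=\lceil\log_d(g+1)\rceil$. There is a decoder of threshold and power units that stores $Tk$ bits. It has $T2^{O(k/g)}$ units and weights, and its depth is at most*

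$$2\lceil k/\log d\rceil+4\delta T+2 .$$

*Proof.* The polarization identity

$$z_1\cdots z_p=\frac1{2^pp!}\sum_{\sigma\in\{\pm1\}^p}\sigma_1\cdots\sigma_p\,(\sigma_1z_1+\dots+\sigma_pz_p)^p$$

produces the product of $p\le d$ signals, as a signal, in one layer. A tree of such products multiplies up to $g+1$ signals in $\delta$ layers, with at most $g2^{g+1}$ units.

*Preparation.* Let $E$ be the set in Theorem 5.1. For each $\nu\in E$, compute $y_1^\nu$ from the base-$d$ digits $\nu_j$ of $\nu$, most significant first. Start with $a=1$ and repeat $a\leftarrow a^d\,y_1^{\nu_j}$. Each digit takes two layers and at most six units, and there are at most $\lceil k/\log d\rceil$ digits.

*Stage $l$, for $l=1,\dots,T$.* The signals $y_l^\nu$, $\nu\in E$, are available at the start of the stage.

1. Every polynomial in $y_l$ with exponents in $E$ is itself a signal. By Theorem 5.1, all $F_{\tau_l,i}(y_l)$ with $0\le i<k$ are obtained in $\delta$ layers, from at most $k2^{9k/g}$ products.

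2. One layer computes $\mathcal H(-F_{\tau_l,i}(y_l))$ for each $i$. By Lemma 6.5, these are the bits of $n_l$.

3. Divide the $k$ bit positions into $g$ blocks of size at most $\lceil k/g\rceil$. One layer of at most $g2^{\lceil k/g\rceil}$ threshold units computes the indicator of each possible pattern in each block. Every real function of a single block is now a signal.

4. Write $n_l=n_l^{(1)}+\dots+n_l^{(g)}$ according to these blocks. For each $\nu\in E$, compute in $\delta$ layers
$$y_{l+1}^\nu=y_l^\nu\prod_{j=1}^g4^{-\nu\Lambda_ln_l^{(j)}}.$$
This step is omitted when $l=T$.

A stage has depth at most $2\delta+2\le4\delta$. Since $k$ and $2^g$ are at most $2^{k/g}$, the preparation and each stage have $2^{O(k/g)}$ units. A unit of a stage reads only that stage and the preceding one, or the preparation. So each of these parts also has $2^{O(k/g)}$ weights.

*Output.* With external inputs $c_{l,i}\in\{0,1\}$, two more layers compute

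$$\sum_{l,i}\mathcal H(\mathrm{bit}_i(n_l)+c_{l,i}-2).$$

Setting exactly one $c_{l,i}$ to 1 selects the corresponding bit. No weight of the decoder depends on $n_1,\dots,n_T$. □

*Proof of Theorem 6.1.* The first bound follows from Lemmas 6.3 and 6.4. For the second, let $R\ge1$ and choose

$$g=\lceil R\rceil+1,\qquad k=\lfloor cR\log h\rfloor,\qquad T=\lfloor s/(8\delta)\rfloor,$$

where $c\le1/8$ is a small absolute constant and $\delta$ is as in Lemma 6.6. We check the requirements in turn.

- Since $g\le\gamma+2$, we have $2^{Cg^{6.6}}=(\log h)^{o(1)}\le k$ for $h\ge h_0$. So Theorem 5.1 applies.
- Since $k/g\le c\log h$ and $T\le\sqrt h$, the numbers of units and weights are at most $h^{1/2+O(c)}$. This is at most $h/3$ when $c$ is small.
- Since $k\le cs\log d$, the depth is at most $2\lceil cs\rceil+s/2+2\le s-1$ for $s\ge s_0$.
- Since $g+1\le4R$, we have $\delta\le3+\log_dR\le4+\log s$. Hence $T\ge s/(16\delta)$ for $s\ge s_0$.

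The decoder therefore stores $Tk=\Omega(sR\log h/(1+\log_dR))$ bits, and Lemma 6.3 completes the proof. □

*Proof of Theorem 6.2.* For large $h_0$ the hypotheses give $s\le\sqrt h$. They also give $R\log h=s\log d$.

If $R<1$, then $s\log d<\log h$, and the first bound of Theorem 6.1 already matches Theorems 4.1 and 4.2.

If $R\ge1$, then

$$1+\log_dR\le1+\log_d\log d+\log_d(1+s/\log h)\le2\lambda .$$

The two bounds of Theorem 6.1 together give $\Omega(ws(\lambda^{-1}s\log d+\log(qh)))$. This matches Theorem 4.2 and proves (ii). When $s\le d\log h$ we have $\lambda\le3$, so it also matches Theorem 4.1 and proves (i). □

## 7. The VC-dimension of recurrent networks

We use the model of [11]. A feedforward network of depth $s$ receives the external input and its own outputs from the preceding time step. It starts from a fixed state and is applied $r$ times. We take the final readout to be a single unit.

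**Theorem 7.1.** *Let $w\ge h\ge h_0$, $s_0\le rs\le d\log h$ and $rs\log d\le\gamma\log h$. The largest VC-dimension of such recurrent networks with at most $w$ weights and $h$ units is*

$$\Theta\big(wrs(rs\log d+\log(qh))\big).$$

*This holds both for constant and for time-varying inputs.*

*Proof.* Unfolding the network gives $rs+1$ layers, each with at most $h$ units. The proof of Theorem 4.1 uses only the number of layers, the number of units per layer and the number of distinct weights. It therefore gives the upper bound.

For the lower bound, take the network constructed for Theorem 6.2(i) with depth at most $rs$. Divide its layers into $r$ consecutive bands of at most $s$ layers. Give every connection between different bands a unit time delay. The feedforward part now has depth at most $s$.

Under a constant input, the first $t$ bands hold their original values after $t$ repetitions, by induction on $t$. Let the readout unit copy the original output, for which the limits in Lemma 6.3 leave room. The recurrent network then shatters the same inputs. □

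For example, take $s=1$, $q=2$, $d=w=h$ and $r=\lfloor\gamma\rfloor$, and let $h$ grow. The VC-dimension is $\Theta(wr^2\log h)$. The bound $O(wrs(\log r+s\log d+\log(qh/s)))$ stated in [11] would give $O(wr\log h)$. The discrepancy arises in the proof of Theorem 8.2 there, where degrees as large as $d^{rs}$ are replaced by $d^s$.
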